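\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RP}{R_{\mathsf{P}}}
\newcommand{\hRP}{\widehat{R}_{\mathsf{P}}}
\newcommand{\tRP}{\widetilde{R}_{\mathsf{P}}}

\title{Class-Specific Risks in Neurosymbolic Learning:\\ A Short and Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{neurosymbolic learning}, a classifier is trained on tuples of instances whose labels are seen only through a symbolic component $\sigma$. Tsamoura, Wang and Roth bounded the risk of such a classifier on each class in terms of its error on the training tuples. Their proof converts a Natarajan dimension into a VC dimension and then invokes a VC bound, which rests on Sauer's lemma, Rademacher complexity and McDiarmid's inequality. We give a proof that uses none of these. It treats the training set as one random entry from each row of a square table of samples. Written from first principles, it takes about a page, and it gives a smaller deviation term. We also make explicit two conventions on which the original proof relies, and show that the bound is false without them.
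\end{abstract}

\section{Introduction}\label{sec:intro}

Neurosymbolic learning (NeSy) lets a known rule take the place of direct supervision. The learner receives instances $x_1,\dots,x_M$ and the value of a function $\sigma$ at their labels, and from such data it must learn to classify single instances. Some classes can be much harder to learn in this way than others.

\begin{example}[From \cite{TWR}]\label{ex:max}
Let $x_1,x_2$ be images of digits and let $\sigma$ return the larger digit. The value $0$ reveals both labels, whereas the value $9$ leaves nineteen possibilities. On the other hand, if the digits are uniform, only one pair in a hundred has the value $0$.
\end{example}

Tsamoura, Wang and Roth \cite[Section 3]{TWR} quantify this imbalance by a \emph{class-specific risk bound}. Its population form compares the risk on a class with the probability of mispredicting $\sigma$, and is immediate from the definitions. The work lies in its \emph{computable form}, where that probability is replaced by the training error plus an explicit deviation term.

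The proof in \cite{TWR} follows \cite{WTR}. It counts prediction patterns by Natarajan's lemma, and turns the count into a VC dimension by solving a transcendental inequality. It then cites a VC bound \cite[Corollary 3.19]{MRT}. The proof of that bound turns the dimension back into a count, estimates the mean of the largest deviation, and shows separately that the deviation concentrates around its mean.

\medskip\noindent\textbf{Contributions.}
We prove the bound by counting once and estimating one exponential moment, see Proposition~\ref{prop:main}. The proof covers every $\sigma$ and every $M$, recovers the constants of \cite{TWR}, and improves their deviation term. The only outside results it uses are the inequalities of Jensen and Markov. Its ingredients are classical: the count is Natarajan's \cite{Nat}, and the table is a form of the large ghost sample of Devroye \cite{Dev} and Catoni \cite{Cat04,Cat07}. Our contribution is to show that they suffice, and to determine when the bound holds with the equality constraint printed in \cite{TWR}, see Proposition~\ref{prop:equality}.

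Appendix~\ref{app:proofs} contains the complete proof of the bound.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Data and models.}
Write $[n]=\{1,\dots,n\}$; logarithms are natural. A labelled instance $(X,Y)$ has law $\cD$ on $\cX\times\cY$, where $\cY=[c]$ and $c\ge2$. Every class has positive probability $r_j=\Prob(Y=j)$. The bounds depend on a scoring function only through its predictions, so we work directly with a set $\cF$ of classifiers $f:\cX\to\cY$. The \emph{risk} and the \emph{class-specific risks} of $f$ are
\[
R(f)=\Prob(f(X)\ne Y),\qquad R_j(f)=\Prob(f(X)\ne j\mid Y=j).
\]
As usual in VC theory, suprema over $\cF$ are assumed measurable.

\medskip\noindent\textbf{Neurosymbolic learning.}
Fix a function $\sigma$ on $\cY^M$. A \emph{NeSy sample} is a tuple $(X_1,\dots,X_M,S)$, where the $(X_i,Y_i)$ are independent with law $\cD$ and $S=\sigma(Y_1,\dots,Y_M)$. The \emph{loss} of $f$ on this sample is $1$ if $\sigma(f(X_1),\dots,f(X_M))\ne S$, and $0$ otherwise. The expected loss is the \emph{partial risk} $\RP(f)$. The training set $\cT$ consists of $m$ independent NeSy samples, and $\hRP(f)$ is the average loss on $\cT$.

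\medskip\noindent\textbf{Natarajan dimension.}
The class $\cF$ \emph{shatters} a finite set $W\subseteq\cX$ if one can attach two distinct labels to each point of $W$ so that every choice of one attached label per point is realized by some $f\in\cF$. The \emph{Natarajan dimension} $d$ of $\cF$ is the largest size of a shattered set. We assume $1\le d<\infty$, as the formula in \cite{TWR} requires.

\section{Theory: Bounding Class-Specific Risks}\label{sec:theory}

We first recall the program of \cite{TWR}. For a row-stochastic $c\times c$ matrix $H$, put
\[
Q(H)=\sum_{\mathbf y,\mathbf y'\in\cY^M}\mathbf 1\{\sigma(\mathbf y)\ne\sigma(\mathbf y')\}\prod_{i=1}^M r_{y_i}H_{y_iy_i'}.
\]
For $M=2$ this is their quadratic form. The function $Q$ is continuous on a compact convex set and vanishes at the identity, so its range is an interval $[0,t_{\max}]$. Maximizing over row-stochastic $H$, define
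\[
\Phi_j^{=}(t)=\max\{1-H_{jj}:Q(H)=t\},\qquad
\Phi_j(t)=\max\{1-H_{jj}:Q(H)\le t\},
\]
the first for $t\in[0,t_{\max}]$ and the second for all $t\ge0$. Propositions~\ref{prop:pop}--\ref{prop:unamb} below correspond, in order, to the three propositions of \cite[Section 3]{TWR}.

\begin{proposition}[Population bound]\label{prop:pop}
For all $f$, $j$ and $t\ge\RP(f)$, we have $R_j(f)\le\Phi_j^=(\RP(f))\le\Phi_j(t)$.
\end{proposition}

\noindent\textbf{Computable bounds.}
It remains to bound $\RP(f)$ from the data, for all $f$ at once. We generate $\cT$ by filling an $m\times m$ table with independent NeSy samples and selecting a random entry in each row. Two observations then give the result.
\begin{itemize}
\item[(K1)] \emph{Given the table}, only polynomially many classifiers are distinguishable, and each has independent losses on the selected entries.
\item[(K2)] \emph{Given the selected entries}, all but a fraction $1/m$ of the table is fresh. Hence the expected average loss of $f$ on the table is within $1/m$ of $\RP(f)$.
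\end{itemize}
The deviation term that they produce is
\begin{equation}\label{eq:gamma}
\gamma=\sqrt{\frac{d\log(Mc^2m^2)+\log(1/\delta)}{2m}}+\frac1m,
\end{equation}
and the deviation term of \cite{TWR} is
\begin{equation}\label{eq:tgamma}
\widetilde\gamma=\sqrt{\frac{2D\log(\e m/D)}{m}}+\sqrt{\frac{\log(1/\delta)}{2m}},
\qquad D=2d\log(6Mc^2d/\e).
\end{equation}

\begin{proposition}[Computable class-specific risk bound]\label{prop:main}
Let $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\cF$ and $j\in\cY$ satisfy
\begin{equation}\label{eq:main}
\RP(f)\le\hRP(f)+\gamma\qquad\text{and}\qquad R_j(f)\le\Phi_j\bigl(\hRP(f)+\gamma\bigr).
\end{equation}
If $m\ge D$, then $\gamma\le\widetilde\gamma$, so \eqref{eq:main} also holds with $\widetilde\gamma$ in place of $\gamma$.
\end{proposition}

\begin{example}[Example~\ref{ex:max}, continued]
Here $M=2$ and $c=10$. For $d=100$, $m=10^6$ and $\delta=0.05$, we get $\gamma\approx0.041$ and $\widetilde\gamma\approx0.176$. In general, $\widetilde\gamma/\gamma\to2\sqrt{\log(6Mc^2d/\e)}$ as $m\to\infty$ with the other parameters fixed.
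\end{example}

\noindent\textbf{Two conventions.}
The last assertion of Proposition~\ref{prop:main} is the computable bound of \cite{TWR}, with two tacit conventions written out.

First, their program is printed with an equality constraint, which defines $\Phi_j^=$. Their proof substitutes an upper bound for the partial risk, and this step needs monotonicity. If $\Phi_j^=$ is nondecreasing, it agrees with $\Phi_j$ on its domain, so we obtain the printed statement. If it is not, the printed statement is false (Proposition~\ref{prop:equality}). Nothing is therefore lost by using $\Phi_j$.

Second, their proof substitutes $D$ for the VC dimension $v$ in $v\log(\e m/v)$, and this step needs $m\ge D$. Appendix~\ref{app:small} shows that the bound is trivial for $D/2\le m<D$, undefined for $m<D/\e$, and can fail in between. The bound with $\gamma$ needs no such restriction.

\medskip\noindent\textbf{Comparison to previous work.}
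Table~\ref{tab:tools} lists what each proof uses once its citations are unfolded. It includes the natural textbook shortcut, which inserts Natarajan's count into the growth-function bound of \cite[Chapter 3]{MRT}. That shortcut avoids the VC dimension, but it still treats the mean and the concentration of the largest deviation separately. The usual ghost sample of size $m$ handles both together, but its confidence term is $\sqrt{2\log(1/\delta)/m}$, twice the one in \eqref{eq:tgamma}. The square table handles both together and keeps the constant.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Ingredient & Proof in \cite{TWR} & Textbook shortcut & This paper\\
\midrule
Natarajan's count & yes & yes & yes\\
Ghost sample and a sum over patterns & yes & yes & yes\\
Hoeffding's lemma & general & general & Bernoulli only\\
Solving for a VC dimension & yes & no & no\\
Sauer's lemma and the binomial-sum estimate & yes & no & no\\
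Rademacher complexity & yes & yes & no\\
McDiarmid's inequality & yes & yes & no\\
\bottomrule
\end{tabular}
\caption{Ingredients of three proofs of the computable bound.}\label{tab:tools}
\end{table}

For completeness we also cover the remaining bound of \cite[Section 3]{TWR}. Following \cite{WTR}, call $\sigma$ \emph{$M$-unambiguous} if $a\mapsto\sigma(a,\dots,a)$ is injective.

\begin{proposition}\label{prop:unamb}
If $\sigma$ is $M$-unambiguous, then $R(f)^M\le(c(c-1))^{M-1}\RP(f)$. In particular, $R(f)\le\sqrt{c(c-1)\RP(f)}$ when $M=2$.
\end{proposition}

In \cite{TWR}, the case $M=2$ is derived from strong duality for a quadratic program. The inequality goes back to \cite[Lemma 1]{WTR}, and we claim no novelty for the direct argument that we record.

\section{Related Work}\label{sec:related}

\noindent\textbf{NeSy.}
Wang, Tsamoura and Roth \cite{WTR} proved learnability under $M$-unambiguity and bounded the VC dimension of the loss class. The program and the class-specific bounds are due to \cite{TWR}. We know of no other published proof of the computable bound.

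\medskip\noindent\textbf{Ghost samples.}
Comparing the training set with an unobserved second sample goes back to Vapnik and Chervonenkis \cite{VC}. Devroye \cite{Dev} used $m^2$ points in total to recover Hoeffding's exponent in a uniform bound. The work closest to our argument is Catoni's \cite{Cat04}, \cite[Chapter 3]{Cat07}. He attaches several shadow samples to each training sample, exploits exchangeability within these groups, and integrates the shadow samples out of an exponential inequality. Observations (K1) and (K2) are a bare version of that method, without PAC-Bayesian priors. Hellstr\"om and Durisi \cite{HD} combine a two-column table with the Natarajan dimension in an information-theoretic analysis.

\medskip\noindent\textbf{Counting multiclass patterns.}
Lemma~\ref{lem:count} is Natarajan's lemma \cite{Nat}, and we prove it by the standard induction; see Haussler and Long \cite{HL} for sharper forms. Hanneke, Meng, Moran and Shaeiri \cite{HMMS} recently obtained an optimal count in terms of the Daniely--Shalev-Shwartz dimension. The crude count is enough here.

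\section{Conclusions and Future Work}

The class-specific risk bound follows from one induction and one exponential moment. Independence of the instances within a tuple enters only through Proposition~\ref{prop:pop}: the first inequality in \eqref{eq:main} needs only that the tuples be i.i.d. An extension to correlated instances therefore calls for a new program, but for no new generalization argument. It would also be useful to have a simple criterion on $\sigma$ and $\mathbf r=(r_1,\dots,r_c)$ for $\Phi_j^=$ to be nondecreasing.

\appendix
\section*{Appendix Organization}
\begin{itemize}
\item Appendix~\ref{app:proofs} proves Propositions~\ref{prop:pop}--\ref{prop:unamb}.
\item Appendix~\ref{app:discussion} justifies the two conventions. It is not used in Appendix~\ref{app:proofs}.
\end{itemize}

\section{Proofs for Section~\ref{sec:theory}}\label{app:proofs}

\noindent\textbf{Proposition~\ref{prop:pop}.}
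\emph{For all $f$, $j$ and $t\ge\RP(f)$, we have $R_j(f)\le\Phi_j^=(\RP(f))\le\Phi_j(t)$.}

\begin{proof}
The matrix $H_{ab}=\Prob(f(X)=b\mid Y=a)$ has $1-H_{jj}=R_j(f)$ and, by independence, $Q(H)=\RP(f)$. This gives the first inequality, as in \cite{TWR}. The second only enlarges the feasible set.
\end{proof}

\begin{lemma}[Natarajan]\label{lem:count}
A set $V$ of functions from $n\ge1$ points to $[c]$ that shatters no $k+1$ points has at most $(c^2n)^k$ elements.
\end{lemma}

\begin{proof}
If $k=0$ then $|V|\le1$, and if $n=1$ then $|V|\le c$. So let $k\ge1$ and $n\ge2$, and use induction on $n$. Let $V'$ be the set of restrictions to the first $n-1$ points. For labels $a<b$, let $V_{ab}$ consist of the restrictions that extend within $V$ both by $a$ and by $b$. A restriction with $s$ extensions lies in $\binom s2\ge s-1$ of the sets $V_{ab}$. If $V_{ab}$ shatters a set, then $V$ shatters that set together with the last point, so $V_{ab}$ shatters no $k$ points. Hence
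\[
|V|\le|V'|+\sum_{a<b}|V_{ab}|\le c^{2k}(n-1)^k+c^{2k}(n-1)^{k-1}\le(c^2n)^k.\qedhere
\]
\end{proof}

\noindent\textbf{Proposition~\ref{prop:main}.}
\emph{With probability at least $1-\delta$, the inequalities \eqref{eq:main} hold for all $f\in\cF$ and $j\in\cY$. If $m\ge D$, then $\gamma\le\widetilde\gamma$.}

\begin{proof}
Fill an $m\times m$ table with independent NeSy samples. In each row select a uniformly random position, independently of the table and of the other rows. The selected entries are $m$ independent NeSy samples, so we may take them as $\cT$. Put
\[
G(f)=(\text{average loss of $f$ on the table})-\hRP(f),\qquad N=(Mc^2m^2)^d,
\]
and let $\lambda>0$.

\smallskip
\emph{Given the table (K1).} We have $G(f)=\frac1m\sum_{i=1}^m(p_i-\xi_i)$, where $p_i$ is the average loss in row $i$ and the selected losses $\xi_i$ are independent Bernoulli$(p_i)$ variables. They satisfy Hoeffding's estimate $\E\,\e^{u(p_i-\xi_i)}\le\e^{u^2/8}$ \cite{Hoe}. Indeed, the logarithm of the left side vanishes at $u=0$ together with its derivative, and its second derivative is $q(1-q)\le1/4$, where $q=p_i\e^{-u}/(1-p_i+p_i\e^{-u})$. Thus $\e^{\lambda G(f)}$ has conditional mean at most $\e^{\lambda^2/(8m)}$.

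The variable $G(f)$ depends on $f$ only through its predictions on the at most $Mm^2$ instances in the table. By Lemma~\ref{lem:count} there are at most $N$ prediction patterns. Bounding the maximum over patterns by the sum, and then averaging over the table, gives
\begin{equation}\label{eq:moment}
\E\sup_{f}\e^{\lambda G(f)}\le N\e^{\lambda^2/(8m)}.
\end{equation}

\emph{Given the selected entries (K2).} The other $m^2-m$ entries are NeSy samples independent of $\cT$, so
\[
\E[G(f)\mid\cT]=\Bigl(1-\frac1m\Bigr)\bigl(\RP(f)-\hRP(f)\bigr)\ge\RP(f)-\hRP(f)-\frac1m.
\]
Let $Z$ be the supremum of the right side over $f\in\cF$. Jensen's inequality gives $\e^{\lambda Z}\le\E[\sup_f\e^{\lambda G(f)}\mid\cT]$. Take $\epsilon=\sqrt{\log(N/\delta)/(2m)}$ and $\lambda=4m\epsilon$. By Markov's inequality and \eqref{eq:moment},
\[
\Prob(Z>\epsilon)\le N\e^{\lambda^2/(8m)-\lambda\epsilon}=N\e^{-2m\epsilon^2}=\delta.
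\]
Since $\gamma=\epsilon+1/m$, this proves the first inequality in \eqref{eq:main}. Proposition~\ref{prop:pop} gives the second.

\smallskip
\emph{The constants of \cite{TWR}.} Let $m\ge D$, and put $L=\log(6Mc^2d/\e)>2$ and $A=D\log(\e m/D)$. Then $D=2dL$, and $Mc^2D=(2Mc^2d)L\le\e^{2L}$ because both factors are at most $\e^L$. Therefore
\[
\tfrac12\log N\le d\log(Mc^2m)\le2dL+d\log(m/D)\le A.
\]
Both $A$ and $m$ are at least $D>4$, so $1/m\le\frac14\sqrt{A/m}$. It follows that
\[
\gamma\le\frac54\sqrt{\frac Am}+\sqrt{\frac{\log(1/\delta)}{2m}}\le\widetilde\gamma.\qedhere
\]
\end{proof}

\noindent\textbf{Proposition~\ref{prop:unamb}.}
\emph{If $\sigma$ is $M$-unambiguous, then $R(f)^M\le(c(c-1))^{M-1}\RP(f)$.}

\begin{proof}
For $a\ne b$, let $p_{ab}=\Prob(Y=a,\,f(X)=b)$. With probability $p_{ab}^M$, all $M$ instances have label $a$ and prediction $b$. These $c(c-1)$ events are disjoint, and the loss is $1$ on each. By convexity,
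\[
\RP(f)\ge\sum_{a\ne b}p_{ab}^M\ge c(c-1)\Bigl(\frac{R(f)}{c(c-1)}\Bigr)^M.\qedhere
\]
\end{proof}

For $M=2$, the constant is also written in \cite{TWR} as $\mathbf w^\top\operatorname{diag}(\Sigma)^\dagger\mathbf w$, where $\Sigma$ is the symmetric matrix of $Q$ and $w_{ab}=r_a\mathbf 1\{a\ne b\}$. The coefficient of $H_{ab}^2$ in $Q$ is $r_a^2\mathbf 1\{a\ne b\}$, so this expression equals $\sum_{a\ne b}r_a^2/r_a^2=c(c-1)$.

\section{Further Discussion of the Two Conventions}\label{app:discussion}

\subsection{The Equality Constraint}

By definition, $\Phi_j(t)=\max_{0\le s\le t}\Phi_j^=(s)$ on $[0,t_{\max}]$. The two functions therefore agree there exactly when $\Phi_j^=$ is nondecreasing. This can fail.

\begin{example}
Let $c=M=2$, $\mathbf r=(3/4,1/4)$ and $\sigma(y_1,y_2)=\mathbf 1\{y_1\ne y_2\}$. A loss occurs when exactly one prediction is wrong, so $Q(H)=2p(1-p)$ with $p=\frac34H_{12}+\frac14H_{21}$. Swapping the labels gives $\Phi_1^=(0)=1$. But $Q(H)=1/2$ forces $p=1/2$, so $\Phi_1^=(1/2)=2/3$.
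\end{example}

Fix $\sigma$, $\mathbf r$ and $j$, and write $\tRP(f)=\hRP(f)+\widetilde\gamma$. The \emph{equality version} of the bound is the following assertion, made for all $\cD$ with label marginal $\mathbf r$, all $\cF$, all $m\ge D$ and all $\delta$. With probability at least $1-\delta$, every $f\in\cF$ with $\tRP(f)\le t_{\max}$ satisfies $R_j(f)\le\Phi_j^=(\tRP(f))$.

\begin{proposition}\label{prop:equality}
The equality version holds if and only if $\Phi_j^==\Phi_j$ on $[0,t_{\max}]$.
\end{proposition}

\begin{proof}
If the functions agree, apply Proposition~\ref{prop:main}. Otherwise, take $t$ with $\Phi_j^=(t)<\Phi_j(t)=:\alpha$. There is then a matrix $H$ with $1-H_{jj}=\alpha$ and $t_0:=Q(H)<t$. The compact set $\{Q(H'):1-H'_{jj}\ge\alpha\}$ does not contain $t$. Hence it misses a nonempty open interval $I\subseteq(t_0,t)$, and $\Phi_j^=<\alpha$ on $I$.

Let $\cX=\cY^2$, let $X=(a,b)$ with probability $r_aH_{ab}$, and let $Y=a$. Let $\cF$ consist of the two coordinate projections, so that $d=1$. The second projection $f$ has $R_j(f)=\alpha$ and $\RP(f)=t_0$. Fix $u\in I$ and put $\delta=\exp(-2m(u-t_0)^2)$. As $m\to\infty$, we have $\widetilde\gamma\to u-t_0$, so $\tRP(f)\to u$ in probability by the law of large numbers. Thus $R_j(f)>\Phi_j^=(\tRP(f))$ with probability tending to one, while $\delta\to0$.
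\end{proof}

\subsection{Small Training Sets}\label{app:small}

For $m<D/\e$, the first radicand in \eqref{eq:tgamma} is negative. For $D/2\le m\le D$ it exceeds $1$, because the concave function $2\log(\e x)-x$ is positive at $x=1/2$ and at $x=1$. In that range $\widetilde\gamma>1\ge\RP(f)$, so \eqref{eq:main} holds with $\widetilde\gamma$ for every training set. Between the two ranges, the bound with $\widetilde\gamma$ can fail.

\begin{example}
Let $c=M=2$, $\mathbf r=(1/2,1/2)$ and $\sigma(y_1,y_2)=y_1$. Then $Q(H)=(H_{12}+H_{21})/2$, so $\Phi_1(t)=\Phi_1^=(t)=2t$ for $t\le1/2$. Take $\cX=\{0,\dots,d\}$, with class $1$ uniform on $[d]$ and class $2$ concentrated at $0$. Let $\cF$ consist of all classifiers with $f(0)=2$; its Natarajan dimension is $d$.

Fix $\delta$, take $m=\lceil D/\e\rceil=(2/\e)\,d\log d+O(d)$, and let $d\to\infty$. Since $D\log(\e m/D)\le\e$, we have $\widetilde\gamma=O(d^{-1/2})$. Let $U$ count the points of $[d]$ that never occur as the first instance of a training sample. Then
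\[
\E U=d\Bigl(1-\frac1{2d}\Bigr)^m=\Theta(d^{1-1/\e}).
\]
The events of missing two given points are negatively correlated, as $1-1/d\le(1-1/(2d))^2$. Hence $\operatorname{Var}U\le\E U$, and Chebyshev's inequality gives $U\ge\E U/2$ with probability tending to one. On this event, the classifier that errs exactly on the missed points has $\hRP(f)=0$ and $R_1(f)=U/d=\Omega(d^{-1/\e})$. Since $1/\e<1/2$, this exceeds $\Phi_1(\widetilde\gamma)=2\widetilde\gamma$ for large $d$.
\end{example}

\end{document}
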